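\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{ass}{Assumption}

\def\d{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lb}{\mathbb{L}^2}
\newcommand{\Ss}{\mathbb{S}}
\newcommand{\Db}{\mathbb{D}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Vc}{\mathcal{V}}
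\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Lag}{\mathfrak{L}}
\newcommand{\mf}{\mathfrak{m}}
\newcommand{\pf}{\mathfrak{p}}
\newcommand{\fa}{\mathsf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\hX}{\widehat X}
\newcommand{\ha}{\widehat\alpha}
\newcommand{\hT}{\widehat\Theta}
\newcommand{\hr}{\widehat\rho}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\hp}{\widehat\psi}
\newcommand{\tT}{\widetilde\Theta}
\newcommand{\trho}{\widetilde\rho}
\newcommand{\ep}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dist}{\mathrm{dist}}

\title{Extended mean-field control under control-regular pathwise constraints: Time-singular multipliers and non-convex action sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

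\begin{document}
\maketitle

\begin{abstract}
This paper proves a stochastic maximum principle (SMP) for mean-field control with expectation constraints and with almost sure constraints that depend on the joint law of state and control. We first observe that the SMP stated for this problem by Bo, Wang and Yu fails in a linear-quadratic example. For $C^1$ data with suitable bounds, we prove a corrected principle under a uniform Mangasarian-Fromovitz condition on the pathwise constraints in the agent's own action. No qualification is imposed in the law variable, and the action set need not be convex. The pathwise multiplier is the sum of a process in $L^1(0,T;L^2(\Omega))$ and a functional that is singular in time only. It is a square-integrable process when the constraints do not involve the law of the control. If the initial information allows randomization, the same multipliers make the optimal control a global minimizer of a constrained problem with frozen law, among controls at bounded mean-square distance from it. Under further structural assumptions we obtain pointwise conditions of Weierstrass and Peng type. Examples show that neither the singular part nor the regularity condition can be dropped.
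\end{abstract}

\section{Introduction}\label{sec:intro}

Position limits, capacity bounds and rules that tie an agent's action to the actions of its peers lead to constraints that must hold along almost every path. In a mean-field control (MFC) problem such a constraint acts twice: it restricts each agent, and it moves when the population moves. A maximum principle has to price both effects, and the first question is in which space this price lives.

For problems without such constraints the theory is well developed. Peng \cite{Peng} treats non-convex action sets and controlled diffusion by a second-order adjoint equation; Buckdahn et al.\ \cite{BLM} and Spille and Stannat \cite{SS1,SS2} prove versions of this principle for McKean-Vlasov dynamics; Acciaio et al.\ \cite{ABC} derive an SMP for extended MFC, where the data depend on the joint law of state and control; H\"ofer and Soner \cite{HS} show that MFC minimizers are equilibria of a game with modified costs, allowing law-dependent dynamics under an invertibility condition.

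Constraints on expectations or on the law of the state have also received much attention. Frankowska and L\"u \cite{FL} and Hu et al.\ \cite{HTX} obtain measure multipliers for running expectation constraints; Pfeiffer \cite{Pfeiffer} uses the convexity of reachable laws to handle constraints on the terminal law; Daudin \cite{Daudin} and Urrea and Treum\'un \cite{UT} work with state constraints in the Wasserstein space. For deterministic mixed constraints without regularity, it has been known since the work of Dubovitskii and Milyutin that finitely additive multipliers occur; see Dmitruk and Osmolovskii \cite{DO} and Becerril and Cortez \cite{BC}.

The work closest to ours is that of Bo, Wang and Yu \cite{BWY}, continued in \cite{BWY2} for singular controls. They consider extended MFC under expectation constraints and under pathwise constraints on the state, the control and their joint law. For a convex action set, their Theorem 3.12 asserts an SMP with nontrivial Fritz-John (FJ) multipliers, the pathwise multiplier being a square-integrable process. They leave non-convex action sets as an open problem (their Remark 2.7). Their theorem is not correct as stated. Example \ref{ex:one} below is a linear-quadratic counterexample in which the derivative of the constraint in the agent's own action equals one.

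In the present paper we correct that theorem and extend it to non-convex action sets. Our structural hypothesis, Assumption \ref{ass:reg}, says that a single agent can improve all nearly active or violated pathwise constraints by changing its own action, the law being held fixed. It is not a qualification for the full constraint, because the response of the law may cancel the improvement; we call this cancellation \emph{resonance}. Under this hypothesis and the smoothness conditions of Assumption \ref{ass:data}, we prove the following.
\begin{itemize}
\item Nontrivial FJ multipliers exist. The pathwise multiplier may be singular in time but not in the sample point, and the adjoint backward SDE (BSDE) has a square-integrable solution. On every non-resonant set of times the multiplier is a square-integrable process (Theorem \ref{thm:SMP}(i)--(v)).
\item If the initial information allows randomization, the optimal control globally minimizes a problem in which the law is frozen and the pathwise constraints are retained. The cost of this problem charges each agent for moving the constraints of the others. The competitors are the controls at bounded mean-square distance from the optimum, and all square-integrable controls if there is no resonance (Theorem \ref{thm:SMP}(vi), Corollary \ref{cor:nonres}).
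\item If in addition the expectation constraints do not involve the control path, the Hamiltonian is minimized over all feasible actions that preserve the diffusion (Theorem \ref{thm:SMP}(vii)). With $C^2$ data, no resonance and a smooth feasible feedback through the optimum, Peng's inequality holds for all feasible actions (Corollary \ref{cor:peng}).
\end{itemize}
Assumption \ref{ass:reg} excludes pure state constraints. Example \ref{ex:two} shows that the theorem can fail for them, even with singular multipliers. Our technical hypotheses are also somewhat stronger than those of \cite{BWY}; see Remark \ref{rem:ass}.

The proof keeps the viewpoint of \cite{BWY} that state and control are independent variables. We build a pair that satisfies the dynamics and the constraints only approximately, using the coin-flip perturbation of \cite{HS} (see also \cite{Pfeiffer}) and classical chattering, here with a random phase. We then restore feasibility by a stochastic Filippov iteration, as in \cite{DF}. The key observation is that a small mean-square correction of the control changes the law, and hence everybody's constraint, by a \emph{uniformly} small amount. A uniform margin of order $\ep$ therefore absorbs mean-square errors of order $o(\ep)$. This makes up for the empty interior of the positive cone.

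Section \ref{sec:FJ} gives the separation lemma that replaces the abstract FJ theorem of \cite{BWY}. Section \ref{sec:MFC} formulates the control problem and proves the FJ condition and the SMP. Section \ref{sec:special} treats non-resonant constraints, Peng's inequality and the two examples. Appendix \ref{app} contains the proofs of four auxiliary lemmas.

\medskip
\noindent{\bf Notations.} Inequalities between vectors are componentwise, ``a.e.''\ refers to $\d t\times\d\Pb$, and the constant $C$ may change from line to line.
\begin{center}
\begin{tabular}{ll}
$\one$, $1_A$ & Vector of ones, indicator of the set $A$\\
$\|\xi\|_p$, $\Law(\xi)$ & $L^p(\Omega)$-norm and law of a random variable $\xi$\\
$\xi'$, $\E'$ & Independent copy of $\xi$, expectation over the copy\\
$\mathcal P_2(\R^d)$, $\Wc_p$ & Laws with finite second moment, Wasserstein distance\\
$\Lb$ & Progressive processes with $\E\int_0^T|h_t|^2\d t<\infty$\\
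$\Ss^p$ & Continuous adapted processes with $\|\sup_t|X_t|\|_p<\infty$\\
$\|h\|_{\infty,p}$ & $\operatorname{ess\,sup}_{t\in[0,T]}\|h_t\|_p$\\
$\Db$ & Progressive processes with $|h|\le\xi$ a.e.\ for some $\xi\in L^2(\Omega)$,\\
& equipped with the norm $\|\cdot\|_{\infty,2}$\\
$\mathcal M^+[0,T]$ & Finite non-negative Borel measures on $[0,T]$
\end{tabular}
\end{center}

\section{A Fritz-John Alternative in Normed Spaces}\label{sec:FJ}

Theorem 2.6 of \cite{BWY} asserts that every smooth problem with cone inequalities and Hilbert space valued equalities has nontrivial FJ multipliers. A standard example shows that an extra hypothesis is needed. Minimize $\sum_kx_k/k$ over $x\in\ell^2$ subject to $(x_k/k)_{k\ge1}=0$. The only feasible point is $0$. The FJ equation for $(r_0,\mu)\in\R\times\ell^2$ gives $\mu_k=r_0$ for all $k$, so all multipliers vanish. In the proof given in \cite{BWY}, the normalization of the multipliers is lost in a weak-$*$ limit.

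We use instead the following form of the Hahn-Banach theorem, in which the multiplier is normalized by its value at one fixed element.

\begin{lemma}\label{lem:sep}
Let $\mathtt Y$ be a normed space, $\Cc\subset\mathtt Y$ a convex cone containing $0$, and $e\in\mathtt Y$. Suppose that
\begin{itemize}
\item[\rm(a)] there is $C>0$ such that $y-C\|y\|e\in\Cc$ for all $y\in\mathtt Y$;
\item[\rm(b)] $e\notin\Cc$.
\end{itemize}
Then there is $\lambda\in\mathtt Y^*$ with $\lambda(e)=1$ and $\lambda\le0$ on $\Cc$.
\end{lemma}

\begin{proof}
Put $p(y):=\inf\{s\in\R;\ y-se\in\Cc\}$. By (a), $p(y)\le C\|y\|$. If $y-se\in\Cc$, then adding $-y-C\|y\|e$ and using (b) gives $s\ge-C\|y\|$. So $p$ is finite and sublinear, with $p\le0$ on $\Cc$, $p(e)\le1$ and $p(-e)\le-1$. Any linear functional $\lambda\le p$ has the required properties.
\end{proof}

\section{Extended MFC Problems with Control-Regular Constraints}\label{sec:MFC}

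Let $W$ be an $r$-dimensional Brownian motion on a complete probability space, and let $\F_0$ be a $\sigma$-field independent of $W$. The filtration $(\F_t)_{t\in[0,T]}$ is the usual augmentation of the one generated by $\F_0$ and $W$. We fix an $\F_0$-measurable $\kappa\in L^2(\Omega;\R^n)$ and a nonempty closed set $U\subset\R^l$. For a control $\alpha$ we write $\alpha^{[t]}:=\alpha1_{[0,t]}$, an element of $\mathcal X:=L^2([0,T];\R^l)$.

All selections below rest on the following fact \cite[Theorems III.22 and III.23]{CV}. If a subset of $([0,T]\times\Omega)\times\R^l$ is measurable for the product of the progressive and Borel $\sigma$-fields, then, up to a null set, its projection is progressive and carries a progressive selection.

\subsection{Derivatives with respect to the law}

\begin{definition}
Let $E$ be a Hilbert space. A function $h:E\times\mathcal P_2(\R^d)\to\R$ is of class $C^1$ if it has a gradient $\nabla h$ in $z\in E$, if there is a function $\delta h(z,\rho;z')$ with $\delta h(z,\rho;0)=0$ and
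\begin{equation}\label{eq:flat}
h(z,\rho_1)-h(z,\rho_0)=\int_0^1\!\int_{\R^d}\delta h\big(z,(1-s)\rho_0+s\rho_1;z'\big)(\rho_1-\rho_0)(\d z')\,\d s,
\end{equation}
and if $\nabla h$ and $\partial h:=\nabla_{z'}\delta h$ exist and are jointly continuous.
\end{definition}

The function $\partial h$ plays the role of the L-derivative. When $z'=(x',u')$, its two components are denoted by $\partial_xh$ and $\partial_uh$. Vector-valued functions are treated componentwise.

\subsection{Formulation of the problem}

Write $z=(x,u)\in\R^{n+l}$. The functions $b,\sigma,f$ and $\psi=(\psi^j)_{j\le m_2}$ depend on $(t,z,\rho)$ with $\rho\in\mathcal P_2(\R^{n+l})$. The function $g$ depends on $(x,\mu)\in\R^n\times\mathcal P_2(\R^n)$, and $\phi=(\phi^i)_{i\le m_1}$ depends on $(t,x,\gamma,\mu)$ with $\gamma\in\mathcal X$. For $\Theta=(X,\alpha)\in\Ss^2\times\Lb$ put
\begin{align*}
F(\Theta)_t&:=X_t-\kappa-\int_0^tb(s,\Theta_s,\Law(\Theta_s))\d s-\int_0^t\sigma(s,\Theta_s,\Law(\Theta_s))\d W_s,\\
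J(\Theta)&:=\E\left[\int_0^Tf(t,\Theta_t,\Law(\Theta_t))\d t+g(X_T,\Law(X_T))\right],\\
\Phi(\Theta)(t)&:=\E\big[\phi(t,X_t,\alpha^{[t]},\Law(X_t))\big].
\end{align*}
We study the problem of \cite{BWY}, without convexity of $U$:
\begin{equation}\label{eq:P}
\begin{cases}
\text{minimize }J(\Theta)\text{ over }\Theta=(X,\alpha)\in\Ss^2\times\Lb\\
\text{subject to }F(\Theta)=0,\qquad\Phi(\Theta)(t)\ge0\ \text{ for all }t\in[0,T],\\
\phantom{\text{subject to }}\alpha_t\in U\ \text{ and }\ \psi(t,\Theta_t,\Law(\Theta_t))\ge0\ \text{ a.e.}
\end{cases}
\end{equation}
Throughout, $\hT=(\hX,\ha)$ is an optimal pair. We set $\hr_t:=\Law(\hT_t)$, $\hmu_t:=\Law(\hX_t)$, $\widehat\Phi:=\Phi(\hT)$ and $\hp_t:=\psi(t,\hT_t,\hr_t)$.

\begin{ass}\label{ass:data}
\begin{itemize}
\item[(A1)] The data are Borel, of class $C^1$ for each $t$, and bounded in $t$ when $z=0$ and the law is the Dirac mass at $0$. Here $z=x$ for $g$, and $z=(x,\gamma)$ for $\phi$. The functions $\phi,\nabla\phi,\partial\phi$ are jointly continuous in all variables, including $t$.
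\item[(A2)] Each component $h$ of $b,\sigma,\psi$ satisfies $|\nabla h|\le M$ and $|\partial h|\le M$. The functions $\nabla\psi$ and $\partial\psi$ are uniformly continuous in $(z,\rho,z')$, with a modulus independent of $t$.
\item[(A3)] For $h\in\{f,g,\phi^i\}$, we have $|\nabla h|+|\partial h|\le M\big(1+|z|+|z'|+(\int|\cdot|^2\d\rho)^{1/2}\big)$.
\end{itemize}
\end{ass}

By \eqref{eq:flat}, $b,\sigma,\psi$ are Lipschitz in $z$ and $\Wc_1$-Lipschitz in $\rho$. The maps $J$ and $\Phi$, the latter with values in $C([0,T];\R^{m_1})$, are Lipschitz on bounded subsets of $\Ss^2\times\Lb$.

To describe tangent directions to $U$ we use a uniform version of Boltyanskii's tents \cite{Bolt}. A \emph{field of tents} is a family $(V(u))_{u\in U}$ of compact convex subsets of the closed unit ball, containing $0$ and with Borel graph, such that
\begin{equation}\label{eq:tent}
\dist(u+\ep w,U)\le\ep\,\varpi(\ep),\qquad u\in U,\ w\in V(u),\ \ep\ge0,
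\end{equation}
for some nondecreasing $\varpi:[0,\infty)\to[0,1]$ with $\varpi(0+)=0$.

\begin{ass}[Regularity in the agent's own action]\label{ass:reg}
There are a field of tents $V$ and $c_0>0$ with the following property. For all $(t,x,u)\in[0,T]\times\R^n\times U$ and all $\rho$ with $\Wc_2(\rho,\hr_t)\le c_0$, there is $w\in V(u)$ such that
\[
\langle\nabla_u\psi^j(t,x,u,\rho),w\rangle\ge c_0\quad\text{for every $j$ with }\psi^j(t,x,u,\rho)\le c_0.
\]
\end{ass}

Assumptions \ref{ass:data} and \ref{ass:reg} are in force from now on. The next one is used only where stated.

\begin{ass}[Randomization]\label{ass:rand}
There is an $\F_0$-measurable random variable that is uniform on $[0,1]$ and independent of $\kappa$.
\end{ass}

\begin{remark}\label{rem:ass}
If $U$ is convex, one can take $V(u)=\{w\in U-u;\ |w|\le1\}$. If $U$ is a compact $C^1$ submanifold without boundary, one can take the unit ball of the tangent space. Assumption \ref{ass:reg} holds, for instance, when $U=\R\times U_2$ with $U_2$ an arbitrary closed set and $\psi=u_1+\psi_0(t,x,u_2,\rho)$. It puts no condition on $\partial\psi$ or on $\phi$.

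Beyond the hypotheses of \cite{BWY}, we ask for bounded $\nabla_u(b,\sigma)$, pointwise bounds on the law derivatives, the continuity in $t$ and the uniform continuity of derivatives stated in (A1)--(A2), and a filtration generated by $\F_0$ and $W$.
\end{remark}

The next three lemmas are proved in Appendix \ref{app}.

\begin{lemma}[Error bound]\label{lem:eb}
Let $\Wc_2(\rho,\hr_t)\le c_0$, $0\le\ep\le c_0$ and $\Gamma(x):=\{u\in U;\ \psi(t,x,u,\rho)\ge\ep\one\}$. Then $\Gamma(x)\ne\varnothing$ and
\[
\dist(u,\Gamma(x))\le C\Big(\dist(u,U)+\max_j\big(\ep-\psi^j(t,x,u,\rho)\big)^+\Big),\qquad u\in\R^l.
\]
In particular, $\Gamma$ is Lipschitz in $x$ for the Hausdorff distance. Both constants depend only on $M$ and $c_0$.
\end{lemma}

\begin{lemma}[Restoration]\label{lem:fil}
Let $\Gamma_t(\omega,x)\subset\R^l$ be nonempty closed sets, $K$-Lipschitz in $x$, whose graph is measurable for the progressive and Borel $\sigma$-fields. Let $p\ge2$, let $\tT=(\widetilde X,\widetilde\alpha)\in\Ss^2\times\Lb$, and suppose that
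\[
d:=\|F(\tT)\|_{\Ss^p}+\|\dist(\widetilde\alpha,\Gamma(\widetilde X))\|_{\infty,p}<\infty.
\]
Then there is $\Theta=(X,\alpha)$ with $F(\Theta)=0$, $\alpha_t\in\Gamma_t(X_t)$ a.e., and
\[
\|X-\widetilde X\|_{\Ss^p}+\|\alpha-\widetilde\alpha\|_{\infty,p}\le Cd.
\]
The constant depends only on $K,M,T,p$ and the dimensions. The same holds for the \emph{frozen equation}, in which $\Law(\Theta_s)$ is replaced by $\hr_s$ in the definition of $F$.
\end{lemma}

\begin{lemma}\label{lem:rand}
Under Assumption \ref{ass:rand}, $\hT$ remains optimal when the probability space is extended and $\F_0$ is enlarged by two independent uniform variables $\vartheta_1,\vartheta_2$ that are independent of the original space.
\end{lemma}

\subsection{The FJ optimality condition for problem \eqref{eq:P}}

Let $U_t(x):=\{u\in U;\ \psi(t,x,u,\hr_t)\ge0\}$. A pair $(X,\beta)\in\Ss^2\times\Lb$ is \emph{frozen-admissible} if it solves the frozen equation and $\beta_t\in U_t(X_t)$ a.e. We use three classes of perturbations:
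\begin{itemize}
\item $\Vc$ is the convex cone of processes $v=sw$, where $s\in\Db$ is scalar and non-negative, and $w$ is progressive with $w_t\in V(\ha_t)$;
\item $\Gc$ is the set of frozen-admissible pairs $(X,\beta)$ with $\|\beta-\ha\|_{\infty,2}<\infty$;
\item $\Sc$ is the set of pairs $(\hX,\beta)$ such that $\beta$ is progressive, $\beta-\ha$ is bounded, $\beta_t\in U_t(\hX_t)$ and $\sigma(t,\hX_t,\beta_t,\hr_t)=\sigma(t,\hT_t,\hr_t)$ a.e.
\end{itemize}
For $h\in\{b,\sigma,f,\psi\}$, a direction $\zeta=(L,v)$ and a pair $\Theta$, define
\begin{align*}
Dh_t[L,v]&:=\nabla h(t,\hT_t,\hr_t)\zeta_t+\E'\big[\partial h(t,\hT_t,\hr_t;\hT_t')\zeta_t'\big],\\
\delta h_t[\Theta]&:=\E'\big[\delta h(t,\hT_t,\hr_t;\Theta_t')-\delta h(t,\hT_t,\hr_t;\hT_t')\big],\\
\Delta h_t[\Theta]&:=h(t,\Theta_t,\hr_t)-h(t,\hT_t,\hr_t).
\end{align*}
The same notation is used for $g$, at $t=T$, and for $\phi$. For these two functions the law is that of the state. For $\phi$, the point and the direction in the variable $z$ are $(X_t,\alpha^{[t]})$ and $(L_t,v^{[t]})$.

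A \emph{variation} $\pi$ consists of $v\in\Vc$ and a finite family $(a_k,\Theta^k)_{k\in G\cup S}$, where $G\cap S=\varnothing$, $a_k\ge0$, $\Theta^k\in\Gc$ for $k\in G$, and $\Theta^k\in\Sc$ for $k\in S$. We require $G=S=\varnothing$ if Assumption \ref{ass:rand} fails, and $S=\varnothing$ if $\phi$ depends on $\gamma$. Put
\[
d_\pi h:=Dh[L,v]+\sum_{k\in G\cup S}a_k\,\delta h[\Theta^k],
\]
where $L\in\Ss^2$ solves the linear equation
\begin{equation}\label{eq:L}
\d L_t=\Big(d_\pi b_t+\sum_{k\in S}a_k\Delta b_t[\Theta^k]\Big)\d t+d_\pi\sigma_t\,\d W_t,\qquad L_0=0.
\end{equation}
With sums over $G\cup S$, set
\begin{align*}
\dot J(\pi)&:=\E\left[\int_0^T\Big(d_\pi f_t+\sum_ka_k\Delta f_t[\Theta^k]\Big)\d t+d_\pi g+\sum_ka_k\Delta g[\Theta^k]\right],\\
\dot\Phi(\pi)(t)&:=\E\Big[d_\pi\phi_t+\sum_ka_k\Delta\phi_t[\Theta^k]\Big].
\end{align*}
The function $\dot\Phi(\pi)$ is continuous. Each $\delta\psi[\Theta^k]$ is bounded, so $d_\pi\psi\in\Db^{m_2}$. Variations are added by adding the processes $v$ and joining the families. The quantities above are additive and positively homogeneous in $\pi$.

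Finally, let $\Nc$ be the convex cone of all $q\in\Db^{m_2}$ such that $q\le\xi\hp$ a.e.\ for some non-negative $\xi\in L^2(\Omega)$. Because elements of $\Db$ are dominated,
\begin{equation}\label{eq:N}
q\in\Db^{m_2}\text{ belongs to }\Nc\text{ if, for each $j$, }\ q^j\le C\hp^j\text{ on }\{\hp^j\le c_0\}.
\end{equation}
By Assumption \ref{ass:reg} we can fix a progressive $\widehat w$ with $\widehat w_t\in V(\ha_t)$ and $\langle\nabla_u\psi^j(t,\hT_t,\hr_t),\widehat w_t\rangle\ge c_0$ on $\{\hp^j\le c_0\}$, for each $j$.

\begin{prop}[FJ condition]\label{prop:FJ}
There are $r_0\ge0$, measures $\nu^i\in\mathcal M^+[0,T]$ and a positive continuous linear functional $\Lambda$ on $\Db^{m_2}$ such that
\[
r_0+\sum_i\nu^i([0,T])+\Lambda(\one)=1,\qquad\int\widehat\Phi^i\d\nu^i=0\ \text{ for all }i,\qquad\Lambda\le0\text{ on }\Nc,
\]
and, for every variation $\pi$,
\begin{equation}\label{eq:FJ}
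\Lag(\pi):=r_0\dot J(\pi)-\sum_i\int\dot\Phi^i(\pi)\,\d\nu^i-\Lambda(d_\pi\psi)\ge0.
\end{equation}
\end{prop}

\begin{proof}
Let $\mathtt Y:=\R\times C([0,T];\R^{m_1})\times\Db^{m_2}$ and $e:=(1,\one,\one)$. Let $\Cc$ be the convex cone of all $y\in\mathtt Y$ such that
\[
y\le\big(-\dot J(\pi),\ \dot\Phi(\pi)+c\widehat\Phi,\ d_\pi\psi+q\big)
\]
for some variation $\pi$, some $c\ge0$ and some $q\in\Nc$. Since $\Cc$ contains all non-positive elements, a functional $\lambda=(r_0,\nu,\Lambda)$ as in Lemma \ref{lem:sep} is positive and has all the stated properties. It remains to check (a) and (b).

\medskip\noindent\emph{Step 1: condition \rm(a).} Let $y=(y_0,y_1,h)$. Take $G=S=\varnothing$ and solve \eqref{eq:L} with the feedback
\[
v=c_0^{-1}(|h|+M|L|)\widehat w.
\]
This equation is Lipschitz in $L$, and its solution satisfies $\|L\|_{\Ss^2}\le C\|y\|$. Hence $v\in\Vc$ and $\|v\|_{\infty,2}+|\dot J(\pi)|+\|\dot\Phi(\pi)\|_\infty\le C\|y\|$. On $\{\hp^j\le c_0\}$,
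\[
D\psi^j_t[L,v]\ge-M|L_t|+(|h_t|+M|L_t|)-M\|(L_t,v_t)\|_2\ge|h_t|-C\|y\|.
\]
By \eqref{eq:N}, $q:=h-C\|y\|\one-D\psi[L,v]$ belongs to $\Nc$. This proves (a).

\medskip\noindent\emph{Step 2: an approximate competitor.} Suppose that (b) fails. Then there are $\pi$, $c$ and $q$ with
\begin{equation}\label{eq:strict}
\dot J(\pi)\le-1,\qquad\dot\Phi(\pi)+c\widehat\Phi\ge\one,\qquad d_\pi\psi+q\ge\one.
\end{equation}
Write $v=sw$ and $\zeta=(L,v)$. Choose $\xi\in L^2(\Omega)$ that dominates $s$, $|\zeta|$ and $|d_\pi\psi|$ and satisfies $q\le\xi\hp$. If $G\cup S\ne\varnothing$, we pass to the extension in Lemma \ref{lem:rand}.

Let $a:=\sum_ka_k$ and $a_G:=\sum_{k\in G}a_k$, and let $\ep>0$ be small. For $k\in G$, choose disjoint events $A^k\in\sigma(\vartheta_1)$ of probability $\ep a_k$ and put $A^k_t:=A^k$. Let $A^*$ be the complement of their union. For $k\in S$, choose disjoint intervals $I_k\subset[0,1)$ of length $\ep a_k/(1-\ep a_G)$ and put
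\[
A^k_t:=A^*\cap\{(Nt+\vartheta_2)\bmod1\in I_k\}.
\]
The integer $N$ will be chosen in Step 4; all other estimates are uniform in $N$. Let $A^0_t$ be the complement of $\bigcup_{k\in G\cup S}A^k_t$. For every $t$ these events are independent of the original space, and $\Pb(A^k_t)=\ep a_k$ for $k\in G\cup S$.

Set $\zeta^k:=\Theta^k-\hT$ for $k\in G$ and $\zeta^k:=\Theta^k-\hT+\ep(L,0)$ for $k\in S$. Define
\[
\tT_t=(\widetilde X_t,\widetilde\alpha_t):=\hT_t+\ep\zeta_t1_{A^0_t}+\sum_k\zeta^k_t1_{A^k_t},\qquad\trho_t:=\Law(\tT_t).
\]
On $A^*$ we have $\widetilde X=\hX+\ep L$, and on $A^k$, $k\in G$, we have $\tT=\Theta^k$. Thus $\tT\in\Ss^2\times\Lb$, with norm bounded in $\ep$. Moreover, for almost every $t$,
\begin{equation}\label{eq:law}
\begin{gathered}
\trho_t=(1-\ep a)\Law(\hT_t+\ep\zeta_t)+\ep\sum_ka_k\Law(\hT_t+\zeta^k_t),\\
\Wc_1(\trho_t,\hr_t)+\Wc_2(\trho_t,\hr_t)^2\le C\ep.
\end{gathered}
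\end{equation}
For the state marginals this holds for every $t$.

\medskip\noindent\emph{Step 3: expansions.} Define $R^h$ by
\begin{equation}\label{eq:R}
h(t,\hT_t+\ep\zeta_t,\trho_t)=h(t,\hT_t,\hr_t)+\ep\,d_\pi h_t+\ep R^h_t.
\end{equation}
Drop $t$ from the notation and put $\rho^\theta:=(1-\theta)\hr+\theta\trho$. By \eqref{eq:flat} and \eqref{eq:law},
\begin{equation}\label{eq:exp}
\begin{aligned}
d_\pi h+R^h&=\int_0^1\nabla h(\hT+\tau\ep\zeta,\trho)\zeta\,\d\tau+(1-\ep a)\int_0^1\!\!\int_0^1\E'\big[\partial h(\hT,\rho^\theta;\hT'+\tau\ep\zeta')\zeta'\big]\d\tau\,\d\theta\\
&\quad+\sum_ka_k\int_0^1\!\!\int_0^1\E'\big[\partial h(\hT,\rho^\theta;\hT'+\tau(\zeta^k)')(\zeta^k)'\big]\d\tau\,\d\theta.
\end{aligned}
\end{equation}
At $\ep=0$ the right side equals $d_\pi h$. By continuity of the derivatives, $R^h\to0$ a.e.\ as $\ep\to0$. Also,
\[
|R^b|+|R^\sigma|\le C(1+\xi),\qquad|R^f_t|\le C(1+\xi)\big(1+\xi+|\hT_t|+\|\hT_t\|_2\big).
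\]
Hence $R^b,R^\sigma\to0$ in $\Lb$ and $R^f\to0$ in $L^1(\d t\times\d\Pb)$. In the same way $R^g\to0$ in $L^1(\Omega)$.

For $h=\phi$, all processes in \eqref{eq:exp} have continuous paths and square-integrable suprema. By (A1), (A3) and dominated convergence, the expectation of the right side is jointly continuous in $(t,\ep)$, up to $\ep=0$. Therefore $\sup_t|\E R^\phi_t|\to0$.

For $h=\psi$, let $\varpi_\psi$ be a bounded nondecreasing modulus as in (A2). The norms $\|\zeta^k\|_{\infty,2}$ are bounded, so the Cauchy-Schwarz inequality gives
\[
|R^\psi_t|\le C\xi\,\varpi_\psi(\ep\xi+C\sqrt\ep)+C\|\varpi_\psi(\ep\xi+C\sqrt\ep)\|_2+C\ep.
\]
Therefore $\|R^\psi\|_{\infty,2}\to0$.

Conditioning on $(\vartheta_1,\vartheta_2)$, we get
\[
\E f(t,\tT_t,\trho_t)=(1-\ep a)\E f(t,\hT_t+\ep\zeta_t,\trho_t)+\ep\sum_ka_k\E f(t,\hT_t+\zeta^k_t,\trho_t).
\]
The same identity holds for $g$ and $\phi$. Indeed, if $\phi$ depends on $\gamma$, then $S=\varnothing$ and the events do not depend on $t$. We apply \eqref{eq:R} to the first term and local Lipschitz continuity to the others. This yields, uniformly in $t$,
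\begin{equation}\label{eq:Jexp}
J(\tT)=J(\hT)+\ep\dot J(\pi)+o(\ep),\qquad\Phi(\tT)=\widehat\Phi+\ep\dot\Phi(\pi)+o(\ep).
\end{equation}

\medskip\noindent\emph{Step 4: the error in the dynamics.} Let $k\in G$. On $A^k$, the coefficients at $(\tT,\trho)$ and at $(\Theta^k,\hr)$ differ by at most $C\ep$. The event $A^k$ is known at time $0$ and has probability $\ep a_k$, so $\|1_{A^k}F(\tT)\|_{\Ss^2}\le C\ep^{3/2}$.

On $A^*$ we have, for $h\in\{b,\sigma\}$,
\[
\Big|h(t,\tT_t,\trho_t)-h(t,\hT_t+\ep\zeta_t,\trho_t)-\sum_{k\in S}1_{A^k_t}\Delta h_t[\Theta^k]\Big|\le C\ep(1+\xi)1_{(A^0_t)^c}.
\]
By independence, the right side has $\Lb$-norm at most $C\ep^{3/2}$. Recall that $\Delta\sigma[\Theta^k]=0$ for $k\in S$. Using \eqref{eq:L} and \eqref{eq:R}, we obtain
\[
1_{A^*}F(\tT)=1_{A^*}\sum_{k\in S}\int_0^\cdot\big(\ep a_k-1_{A^k_t}\big)\Delta b_t[\Theta^k]\,\d t+o(\ep)\quad\text{in }\Ss^2.
\]
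Fix $\ep$ and let $N\to\infty$. At each point of $A^*$, the function $t\mapsto1_{A^k_t}$ converges weakly-$*$ in $L^\infty(0,T)$ to the constant $|I_k|=\ep a_k+O(\ep^2)$. Since $\Delta b[\Theta^k]$ is bounded, the integrals above converge boundedly and uniformly in time. We can therefore choose $N=N(\ep)$ so that their $\Ss^2$-norm on $A^*$ is at most $C\ep^2$. With this choice,
\begin{equation}\label{eq:res}
\|F(\tT)\|_{\Ss^2}=o(\ep).
\end{equation}

\medskip\noindent\emph{Step 5: restoring feasibility.} Let $\Gamma_t(x):=\{u\in U;\ \psi(t,x,u,\trho_t)\ge\ep\one\}$. On $\{\ep\xi\le1\}$ we have $\hp\ge\ep q$, so $\hp+\ep d_\pi\psi\ge\ep\one$ by \eqref{eq:strict}. Elsewhere, $\hp+\ep d_\pi\psi\ge-\ep\xi\one$. Together with \eqref{eq:R}, this bounds $\psi(t,\tT_t,\trho_t)$ from below on $A^0_t$. On that event \eqref{eq:tent} also gives $\dist(\widetilde\alpha_t,U)\le\ep\xi\varpi(\ep\xi)$.

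Off $A^0_t$ we have $\widetilde\alpha_t\in U$. There $\psi(t,\tT_t,\trho_t)\ge-C\ep(1+\xi)\one$, because $\psi(t,\Theta^k_t,\hr_t)\ge0$. Lemma \ref{lem:eb} now yields
\[
\dist(\widetilde\alpha_t,\Gamma_t(\widetilde X_t))\le C\ep\Big(|R^\psi_t|+\xi\varpi(\ep\xi)+(1+\xi)\big(1_{\{\ep\xi>1\}}+1_{(A^0_t)^c}\big)\Big).
\]
The right side is $o(\ep)$ in the norm $\|\cdot\|_{\infty,2}$. By \eqref{eq:res} and Lemma \ref{lem:fil}, there is $\Theta=(X,\alpha)$ with $F(\Theta)=0$, $\alpha_t\in\Gamma_t(X_t)\subset U$ and
\[
\|X-\widetilde X\|_{\Ss^2}+\|\alpha-\widetilde\alpha\|_{\infty,2}=o(\ep).
\]
The margin built into $\Gamma$ absorbs the resulting change of law:
\[
\psi^j(t,\Theta_t,\Law(\Theta_t))\ge\psi^j(t,\Theta_t,\trho_t)-M\|\Theta-\tT\|_{\infty,2}\ge\ep-o(\ep)\quad\text{a.e.}
\]
For $c\ep\le1$, \eqref{eq:strict} and \eqref{eq:Jexp} give $\Phi(\Theta)\ge(\ep-o(\ep))\one$ and $J(\Theta)\le J(\hT)-\ep+o(\ep)$. For small $\ep$, the pair $\Theta$ is thus feasible and has a smaller cost than $\hT$. This contradiction proves (b).
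\end{proof}

\subsection{The stochastic maximum principle}

\begin{definition}
A positive continuous linear functional $\Lambda^s$ on $\Db^{m_2}$ is \emph{time-singular} if there are Borel sets $E_1\supset E_2\supset\cdots$ in $[0,T]$, with Lebesgue measure tending to $0$, such that $\Lambda^s(h)=\Lambda^s(1_{E_N}h)$ for all $h$ and $N$.

A Borel set $O\subset[0,T]$ is \emph{non-resonant} if there are $v^\circ\in\Vc$ and $c\ge0$ such that $c\hp+D\psi[0,v^\circ]\ge\one$ a.e.\ on $O\times\Omega$.
\end{definition}

The following lemma is a variant of the classical decomposition of functionals on vector-valued $L^\infty$ spaces (cf.\ \cite[Chapter VIII]{CV}). Its proof is in Appendix \ref{app}.

\begin{lemma}\label{lem:dec}
Every positive continuous linear functional $\Lambda$ on $\Db^{m_2}$ has the form
\begin{equation}\label{eq:dec}
\Lambda(h)=\E\int_0^T\langle\eta_t,h_t\rangle\d t+\Lambda^s(h),
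\end{equation}
where $\eta\ge0$ is progressive, $\int_0^T\|\eta_t\|_2\d t<\infty$, and $\Lambda^s$ is time-singular. There are $\mf\in\mathcal M^+[0,T]$ and a progressive $\chi\in L^2(\mf\otimes\Pb;\R^n)$ such that
\begin{equation}\label{eq:chi}
\Lambda^s(D\psi[L,0])=\E\int_{[0,T]}\langle\chi_t,L_t\rangle\,\mf(\d t),\qquad L\in\Ss^2.
\end{equation}
If $O$ is a Borel set and $\Lambda(h)\le C\|h\|_{\Lb}$ for all $h$ vanishing outside $O$, then $\eta1_O\in\Lb$, $\Lambda^s(1_O\,\cdot)=0$, and $\mf$ vanishes on the interior of $O$ relative to $[0,T]$.
\end{lemma}

Let $H(t,z,\rho,y,\mathsf z):=\langle b(t,z,\rho),y\rangle+\tr(\sigma(t,z,\rho)\mathsf z^\top)+r_0f(t,z,\rho)$. Given $\eta$ and processes $(Y,Z)$, define
\begin{align*}
\pf_t(z)&:=\E'\big[\delta H(t,\hT_t',\hr_t,Y_t',Z_t';z)-\langle\delta\psi(t,\hT_t',\hr_t;z),\eta_t'\rangle\big],\\
\Hc_t(z)&:=H(t,z,\hr_t,Y_t,Z_t)+\pf_t(z),\\
\bg(x)&:=g(x,\hmu_T)+\E'\big[\delta g(\hX_T',\hmu_T;x)\big],\\
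\bphi^i_t(x,\gamma)&:=\phi^i(t,x,\gamma,\hmu_t)+\E'\big[\delta\phi^i(t,\hX_t',(\ha^{[t]})',\hmu_t;x)\big].
\end{align*}
The deterministic function $\pf_t(z)$ is the price that an agent at $z$ pays for its effect on the dynamics, running costs and pathwise constraints of the others. We can now state the main result.

\begin{theorem}[SMP]\label{thm:SMP}
Let $\hT$ be optimal for \eqref{eq:P}, and let Assumptions \ref{ass:data} and \ref{ass:reg} hold. Then there are $r_0\ge0$, $\nu^i\in\mathcal M^+[0,T]$, a progressive $\eta\ge0$ with $\int_0^T\|\eta_t\|_2\d t<\infty$, a time-singular $\Lambda^s$, and a pair $(\mf,\chi)$ as in \eqref{eq:chi}, with the following properties.
\begin{itemize}
\item[\rm(i)] {\rm(nontriviality)} $r_0+\sum_i\nu^i([0,T])+\E\int_0^T\langle\eta_t,\one\rangle\d t+\Lambda^s(\one)=1$.
\item[\rm(ii)] {\rm(complementary slackness)} Each $\nu^i$ is supported on $\{\widehat\Phi^i=0\}$, $\langle\eta,\hp\rangle=0$ a.e., and $\Lambda^s(\hp\wedge\one)=0$.
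\item[\rm(iii)] {\rm(adjoint equation)} The BSDE
\begin{equation}\label{eq:BSDE}
\begin{aligned}
Y_t&=r_0\nabla\bg(\hX_T)+\int_t^T\big(\nabla_x\Hc_s(\hT_s)-\nabla_x\psi(s,\hT_s,\hr_s)^\top\eta_s\big)\d s-\int_t^TZ_s\d W_s\\
&\quad-\sum_i\int_{(t,T]}\nabla_x\bphi^i_s(\hX_s,\ha^{[s]})\,\nu^i(\d s)-\int_{(t,T]}\chi_s\,\mf(\d s)
\end{aligned}
\end{equation}
has a unique solution with $Y$ adapted and c\`adl\`ag, $\E\sup_t|Y_t|^2<\infty$ and $Z\in\Lb$.
\item[\rm(iv)] {\rm(first-order condition)} We have $\Lambda^s(D\psi[0,v])\le0$ for all $v\in\Vc$. Almost everywhere,
\begin{equation}\label{eq:first}
\big\langle\nabla_u\Hc_t(\hT_t)-\nabla_u\psi(t,\hT_t,\hr_t)^\top\eta_t-\Xi_t,\ w\big\rangle\ge0\quad\text{for all }w\in V(\ha_t),
\end{equation}
where $\Xi_t:=\sum_i\E\big[\int_{[t,T]}\nabla_\gamma\phi^i(s,\hX_s,\ha^{[s]},\hmu_s)(t)\,\nu^i(\d s)\,\big|\,\F_t\big]$.
\item[\rm(v)] {\rm(regularity)} For every non-resonant set $O$, we have $\eta1_O\in\Lb$ and $\Lambda^s(1_O\,\cdot)=0$, and $\mf$ vanishes on the relative interior of $O$.
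\end{itemize}
If Assumption \ref{ass:rand} also holds, the multipliers can be chosen to satisfy in addition:
\begin{itemize}
\item[\rm(vi)] {\rm(global minimum condition)} $\Jc(\Theta)\ge\Jc(\hT)=0$ for all $\Theta=(X,\beta)\in\Gc$, where
\begin{align*}
\Jc(\Theta)&:=\E\int_0^T\big(r_0\Delta f_t[\Theta]+\pf_t(\Theta_t)-\pf_t(\hT_t)\big)\d t+r_0\E\big[\bg(X_T)-\bg(\hX_T)\big]\\
&\quad-\sum_i\int_{[0,T]}\E\big[\bphi^i_t(X_t,\beta^{[t]})-\bphi^i_t(\hX_t,\ha^{[t]})\big]\nu^i(\d t)-\Lambda^s(\delta\psi[\Theta]).
\end{align*}
\item[\rm(vii)] {\rm(Weierstrass condition)} If $\phi$ does not depend on $\gamma$, then, almost everywhere, $\Hc_t(\hX_t,u)\ge\Hc_t(\hT_t)$ for all $u\in U_t(\hX_t)$ with $\sigma(t,\hX_t,u,\hr_t)=\sigma(t,\hT_t,\hr_t)$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:compare}
Suppose that $U$ is convex, with the tents of Remark \ref{rem:ass}, and that $\Lambda^s=0$ and $\eta\in\Lb$. Then (i)--(iv) are the conditions of \cite[Theorem 3.12]{BWY}, up to normalization, the conditional expectation in $\Xi$, and the use of the copies $(Y',Z')$ under $\E'$.

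For $h\in\Db^{m_2}$, dominated convergence gives $\|h1_{\{|h|>R\}}\|_{\infty,2}\to0$ as $R\to\infty$. Hence $\Lambda^s(\one)=0$ implies $\Lambda^s=0$. If $U$ is bounded, $\Gc$ contains all frozen-admissible pairs.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:SMP}]
Take the multipliers of Proposition \ref{prop:FJ} and decompose $\Lambda$ by Lemma \ref{lem:dec}. This gives (i). Since $0\le\hp\wedge\one\in\Nc$, we have $\Lambda(\hp\wedge\one)=0$, and (ii) follows.

\medskip\noindent\emph{The adjoint equation.} Collect the integral terms of \eqref{eq:BSDE} that do not contain $(Y,Z)$ as $A_T-A_t$, with $A_0=0$. The process $A$ is adapted and c\`adl\`ag. Its total variation is in $L^2(\Omega)$, by Assumption \ref{ass:data}, the bound $\|\int_0^T|\eta_t|\d t\|_2\le\int_0^T\|\eta_t\|_2\d t$, and $\chi\in L^2(\mf\otimes\Pb)$. The equation for $(Y+A,Z)$ is a mean-field BSDE with square-integrable data. Its driver is affine and uniformly Lipschitz in $L^2(\Omega)$. Martingale representation holds in our filtration, so the usual contraction argument \cite{BLP} gives (iii).

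\medskip\noindent\emph{Duality.} Let $\mathsf b,\mathsf s\in\Lb$, and let $L$ solve
\[
\d L=(Db[L,0]+\mathsf b)\d t+(D\sigma[L,0]+\mathsf s)\d W,\qquad L_0=0.
\]
Exchanging the original variables with their copies gives
\[
\E\langle\nabla_x\Hc(\hT)-\nabla_x\psi^\top\eta,L\rangle=\E\big[\langle Y,Db[L,0]\rangle+\tr(D\sigma[L,0]Z^\top)+r_0Df[L,0]-\langle\eta,D\psi[L,0]\rangle\big].
\]
Likewise, $\E\langle\nabla\bg(\hX_T),L_T\rangle=\E Dg[L,0]$ and $\E\langle\nabla_x\bphi^i_t,L_t\rangle=\E D\phi^i_t[L,0]$. It\^o's formula for $\langle Y,L\rangle$, together with \eqref{eq:dec} and \eqref{eq:chi}, now yields
\begin{equation}\label{eq:dual}
\begin{aligned}
&r_0\E\left[\int_0^TDf_t[L,0]\d t+Dg[L,0]\right]-\sum_i\int\E D\phi^i_t[L,0]\,\nu^i(\d t)-\Lambda(D\psi[L,0])\\
&\qquad=\E\int_0^T\big(\langle Y_t,\mathsf b_t\rangle+\tr(\mathsf s_tZ_t^\top)\big)\d t.
\end{aligned}
\end{equation}

\medskip\noindent\emph{Proof of \rm(iv).} Let $\pi$ consist of $v\in\Vc$ alone. By Fubini's theorem,
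\[
\sum_i\int\E D\phi^i_t[0,v]\,\nu^i(\d t)=\E\int_0^T\langle\Xi_t,v_t\rangle\d t,
\]
and $\Xi\in\Lb$ by (A3). Let $\mathcal D_t$ denote the vector paired with $w$ in \eqref{eq:first}. Applying \eqref{eq:dual} with $\mathsf b=Db[0,v]$ and $\mathsf s=D\sigma[0,v]$, we obtain
\begin{equation}\label{eq:Lv}
\begin{aligned}
\Lag(\pi)&=\E\int_0^T\big(\langle Y,Db[0,v]\rangle+\tr(D\sigma[0,v]Z^\top)+r_0Df[0,v]-\langle\Xi,v\rangle\big)\d t-\Lambda(D\psi[0,v])\\
&=\E\int_0^T\langle\mathcal D_t,v_t\rangle\d t-\Lambda^s(D\psi[0,v]).
\end{aligned}
\end{equation}
This is non-negative by \eqref{eq:FJ}. The map $v\mapsto D\psi[0,v]$ commutes with multiplication by deterministic functions of time. Take $v=1_{E_N^c}w$, where $w_t$ minimizes $\langle\mathcal D_t,\cdot\rangle$ over $V(\ha_t)$. The singular term vanishes, and the minimum is non-positive because $0\in V(\ha_t)$. So the minimum is zero a.e.\ outside each $E_N$, which is \eqref{eq:first}.

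Next, replace $v$ by $1_{E_N}v$ and let $N\to\infty$. Since $\int_0^T\|\mathcal D_t\|_2\d t<\infty$, we get $\Lambda^s(D\psi[0,v])\le0$.

\medskip\noindent\emph{Proof of \rm(v).} The first line of \eqref{eq:Lv} shows that $\Lambda(D\psi[0,v])\le C\|v\|_{\Lb}$ for all $v\in\Vc$. Let $O$ be non-resonant, and let $h\in\Db^{m_2}$ vanish outside $O$. Put
\[
v_t:=c_0^{-1}\big(|h_t|\widehat w_t+M\|h_t\|_2\,v^\circ_t\big).
\]
Then $v\in\Vc$ and $\|v\|_{\Lb}\le C\|h\|_{\Lb}$. On $\{\hp^j\le c_0\}$,
\[
D\psi^j_t[0,v]\ge|h_t|-\frac M{c_0}\|h_t\|_2+\frac M{c_0}\|h_t\|_2(1-c\hp^j_t)\ge|h_t|-\frac{cM}{c_0}\|h\|_{\infty,2}\,\hp^j_t.
\]
By \eqref{eq:N}, $h-D\psi[0,v]\in\Nc$. Hence $\Lambda(h)\le\Lambda(D\psi[0,v])\le C\|h\|_{\Lb}$, and the last part of Lemma \ref{lem:dec} applies.

\medskip\noindent\emph{Proof of {\rm(vi)} and \rm(vii).} For $\Theta\in\Gc\cup\Sc$, exchanging variables with their copies gives
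\[
\E\big[\langle Y_t,\delta b_t[\Theta]\rangle+\tr(\delta\sigma_t[\Theta]Z_t^\top)+r_0\delta f_t[\Theta]-\langle\eta_t,\delta\psi_t[\Theta]\rangle\big]=\E\big[\pf_t(\Theta_t)-\pf_t(\hT_t)\big].
\]
Let $\pi$ consist of a single $\Theta\in\Gc$ with weight one. Then \eqref{eq:dual}, with $\mathsf b=\delta b[\Theta]$ and $\mathsf s=\delta\sigma[\Theta]$, gives $\Lag(\pi)=\Jc(\Theta)$. This proves (vi).

For a single $\Theta\in\Sc$, the source $\mathsf b$ has the extra term $\Delta b[\Theta]$, and we get
\[
0\le\Lag(\pi)=\E\int_0^T\big(\Hc_t(\Theta_t)-\Hc_t(\hT_t)\big)\d t-\Lambda^s(\delta\psi[\Theta]).
\]
Suppose that (vii) fails. Then we can select a violating action $\beta_t$ on a progressive set of positive measure. Shrink this set so that $\beta-\ha$ is bounded on it and it avoids $E_N\times\Omega$ for some $N$. Put $\beta=\ha$ elsewhere. For $\Theta=(\hX,\beta)\in\Sc$ the singular term vanishes and the integral is negative, a contradiction.
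\end{proof}

\section{Non-Resonant Problems and Examples}\label{sec:special}

\subsection{Square-integrable multipliers}

\begin{corollary}\label{cor:nonres}
In the setting of Theorem \ref{thm:SMP}, suppose that $[0,T]$ is non-resonant. This is the case if $\max_j\sup|\partial_u\psi^j|<c_0$, and in particular if $\psi$ depends on $\rho$ only through the law of the state. Then:
\begin{itemize}
\item[\rm(a)] $\Lambda^s=0$, $\mf=0$ and $\eta\in\Lb$;
\item[\rm(b)] $r_0>0$ if there are no expectation constraints;
\item[\rm(c)] under Assumption \ref{ass:rand}, $\hT$ minimizes $\Jc$ over all frozen-admissible pairs.
\end{itemize}
\end{corollary}

\begin{proof}
The process $D\psi^j[0,\widehat w]$ is bounded, and it is at least $c_0-\sup|\partial_u\psi^j|$ on $\{\hp^j\le c_0\}$. Under the stated condition, a large multiple of $\widehat w$ and a large $c$ therefore show that $[0,T]$ is non-resonant. Part (a) is Theorem \ref{thm:SMP}(v).

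For (b), take $G=S=\varnothing$ and solve \eqref{eq:L} with the Lipschitz feedback
\[
v_t=c_0^{-1}M|L_t|\widehat w_t+n_tv^\circ_t,\qquad n_t:=1+(M+M^2/c_0)\|L_t\|_2.
\]
On $\{\hp^j\le c_0\}$ we get $D\psi^j_t[L,v]\ge1-cn_t\hp^j_t$. So $\one-D\psi[L,v]\in\Nc$, and \eqref{eq:FJ} gives $\Lambda(\one)\le r_0\dot J(\pi)$. Thus $r_0=0$ would contradict nontriviality.

For (c), let $(X,\beta)$ be frozen-admissible. Let $\beta^R_t:=\beta_t$ if $\|\beta_t-\ha_t\|_2\le R$, and otherwise let $\beta^R_t$ be a point of $U_t(X_t)$ nearest to $\ha_t$. In the second case $|\beta^R_t-\ha_t|\le C|X_t-\hX_t|$ by Lemma \ref{lem:eb}. Hence $\|\beta^R-\ha\|_{\infty,2}<\infty$, and $\beta^R\to\beta$ in $\Lb$ as $R\to\infty$. Apply Lemma \ref{lem:fil} to $(X,\beta^R)$, with the frozen equation and $\Gamma_t=U_t$. This gives elements of $\Gc$ that converge to $(X,\beta)$ in $\Ss^2\times\Lb$. By (a), $\Jc$ is continuous on this space, and (c) follows.
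\end{proof}

\subsection{Peng's inequality}

A \emph{feasible feedback} is a progressive random field $\fa_t(x)\in U_t(x)$ with the following properties. It is $C^2$ in $x$ with uniformly bounded first and second derivatives, $\fa_t(\hX_t)=\ha_t$, and the range of $\nabla\fa_t(\hX_t)$ lies in the cone generated by $V(\ha_t)$.

If $\psi$ does not depend on $x$, then $\fa_t\equiv\ha_t$ is a feasible feedback. For $\psi=u_1+\psi_0$ as in Remark \ref{rem:ass}, with $\nabla^2_x\psi_0$ bounded and continuous, one keeps $u_2$ at its optimal value and adjusts $u_1$ so that $\psi$ stays equal to $\hp_t$.

Given $\fa$, put $\Hc^\fa_t(x):=\Hc_t(x,\fa_t(x))$. Let $B_t$ and $\Sigma^\iota_t$ be the Jacobians at $\hX_t$ of $b(t,x,\fa_t(x),\hr_t)$ and of the $\iota$-th column of $\sigma(t,x,\fa_t(x),\hr_t)$.

\begin{corollary}\label{cor:peng}
Let Assumptions \ref{ass:data}--\ref{ass:rand} hold, let $[0,T]$ be non-resonant, and let $\phi$ be independent of $\gamma$. Suppose that $b,\sigma,f,g,\phi$ are $C^2$ in $z$, that $\delta b,\delta\sigma,\delta f,\delta g,\delta\phi,\delta\psi$ are $C^2$ in $z'$, and that all these second derivatives are bounded. Let $\fa$ be a feasible feedback, and let $(P,Q)$ be the square-integrable solution of
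\begin{align*}
P_t&=r_0\nabla^2\bg(\hX_T)-\sum_i\int_{(t,T]}\nabla^2\bphi^i_s(\hX_s)\nu^i(\d s)-\sum_\iota\int_t^TQ^\iota_s\d W^\iota_s\\
&\quad+\int_t^T\Big(B^\top P+PB+\sum_\iota\big((\Sigma^\iota)^\top P\Sigma^\iota+(\Sigma^\iota)^\top Q^\iota+Q^\iota\Sigma^\iota\big)+\nabla^2\Hc^\fa(\hX)\Big)_s\d s.
\end{align*}
Then, almost everywhere, for all $u\in U_t(\hX_t)$,
\[
\mathcal E_t(u):=\Hc_t(\hX_t,u)-\Hc_t(\hT_t)+\tfrac12\tr\big(\Delta\sigma_t(u)^\top P_t\Delta\sigma_t(u)\big)\ge0,
\]
where $\Delta\sigma_t(u):=\sigma(t,\hX_t,u,\hr_t)-\sigma(t,\hT_t,\hr_t)$.
\end{corollary}

\begin{proof}
We apply the spike argument of \cite{Peng} to the frozen problem. Since $\eta\in\Lb$, there is $R\in\Lb$ with $R\ge1$ such that
\[
|\nabla\Hc_t(z)|\le R_t+C|z-\hT_t|,\qquad|\nabla^2\Hc^\fa_t(x)|\le R_t+C|x-\hX_t|.
\]
In particular, the equation for $(P,Q)$ is well posed, by the argument used for \eqref{eq:BSDE}.

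The function $x\mapsto\langle\eta_t,\psi(t,x,\fa_t(x),\hr_t)\rangle$ is non-negative and vanishes at $\hX_t$, so its gradient vanishes there. Also, \eqref{eq:first} is an equality on the range of $\nabla\fa_t(\hX_t)$. Together these facts give
\[
\nabla\Hc^\fa_t(\hX_t)=\nabla_x\Hc_t(\hT_t)-\nabla_x\psi(t,\hT_t,\hr_t)^\top\eta_t,
\]
which is the driver in \eqref{eq:BSDE}.

Let $\beta$ be progressive, with $\beta_t\in U_t(\hX_t)$ and $\beta-\ha$ bounded, and let $I:=[\tau,\tau+\ep]$. On $I$ put $\widetilde\alpha=\beta$ and $\Gamma_t(x)=U_t(x)$. Off $I$ put $\widetilde\alpha=\ha$ and $\Gamma_t(x)=\{\fa_t(x)\}$. The pair $(\hX,\widetilde\alpha)$ satisfies the inclusion exactly, and the frozen equation up to $O(\sqrt\ep)$ in $\Ss^8$. Lemma \ref{lem:fil} gives $\Theta=(X,\alpha)\in\Gc$ with $\alpha=\fa(X)$ off $I$. The processes $K:=X-\hX$ and $\varrho:=|K|+|\alpha-\widetilde\alpha|$ satisfy $\|K\|_{\Ss^8}+\|\varrho\|_{\infty,8}\le C\sqrt\ep$. By the Cauchy-Schwarz inequality,
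\begin{equation}\label{eq:small}
\E\int_0^T|\bar R_t|\big(\varrho_t^3+\varrho_t^4+1_I(t)(\varrho_t+\varrho_t^2)\big)\d t=o(\ep)\quad\text{for every }\bar R\in\Lb.
\end{equation}
It\^o's formula for $\langle Y,K\rangle$ gives
\begin{align*}
\Jc(\Theta)&=\E\int_0^T\big(\Hc_t(\Theta_t)-\Hc_t(\hT_t)-\langle\nabla\Hc^\fa_t(\hX_t),K_t\rangle\big)\d t\\
&\quad+r_0\E\big[\bg(X_T)-\bg(\hX_T)-\langle\nabla\bg(\hX_T),K_T\rangle\big]\\
&\quad-\sum_i\int\E\big[\bphi^i_t(X_t)-\bphi^i_t(\hX_t)-\langle\nabla\bphi^i_t(\hX_t),K_t\rangle\big]\nu^i(\d t).
\end{align*}
We use \eqref{eq:small} for the first integral on $I$, and Taylor's formula for all other terms. The oscillation of each Hessian between $\hX$ and $X$ tends to $0$ in mean square, by dominated convergence, while $\|K\|^2_{\Ss^4}\le C\ep$. Hence
\[
\Jc(\Theta)=\E\int_I\big(\Hc_t(\hX_t,\beta_t)-\Hc_t(\hT_t)\big)\d t+\tfrac12\mathcal Q+o(\ep),
\]
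where, with all Hessians evaluated at $\hX$,
\[
\mathcal Q:=\E\left[\int_0^T\langle\nabla^2\Hc^\fa K,K\rangle\d t+r_0\langle\nabla^2\bg\,K_T,K_T\rangle-\sum_i\int\langle\nabla^2\bphi^iK,K\rangle\d\nu^i\right].
\]
The process $K$ satisfies
\[
\d K=(BK+e^0)\d t+\sum_\iota\big(\Sigma^\iota K+1_I\Delta\sigma^\iota(\beta)+e^\iota\big)\d W^\iota,
\]
with $|e^0|\le C(\varrho^2+1_I(1+\varrho))$ and $|e^\iota|\le C(\varrho^2+1_I\varrho)$ for $\iota\ge1$. It\^o's formula for $\langle PK,K\rangle$, and \eqref{eq:small} with $\bar R=|P|+|Q|$, give
\[
\mathcal Q=\E\int_I\tr\big(\Delta\sigma_t(\beta_t)^\top P_t\Delta\sigma_t(\beta_t)\big)\d t+o(\ep).
\]
By Theorem \ref{thm:SMP}(vi), $0\le\int_I\E[\mathcal E_t(\beta_t)]\d t+o(\ep)$. Lebesgue's differentiation theorem yields $\E[\mathcal E_\tau(\beta_\tau)]\ge0$ for almost every $\tau$. Since $\beta$ is arbitrary, the selection argument used for Theorem \ref{thm:SMP}(vii) completes the proof.
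\end{proof}

\subsection{Two examples}

In both examples $n=l=r=1$, $T=1$, $\kappa=0$, $g=0$, $U=\R$ and $V(u)=[-1,1]$, and there is no expectation constraint. The identity \eqref{eq:Lv} uses only \eqref{eq:dec}--\eqref{eq:BSDE}. So any multipliers satisfying Theorem \ref{thm:SMP}(i)--(iv) also satisfy \eqref{eq:FJ} for every $v\in\Vc$.

\begin{example}[The singular part is needed]\label{ex:one}
Let $\mf_0$ be any finite non-negative measure on $[\frac12,1]$, and put $c(t):=\mf_0([t,1])$. Consider
\[
\d X_t=\alpha_t\d t+\d W_t,\qquad J=\E\int_0^1\big(\tfrac12\alpha_t^2+c(t)\alpha_t\big)\d t,
\]
under the constraint
\[
\alpha_t-\E[\alpha_t]+\E[X_t]+(\tfrac12-t)^+\ge0\quad\text{a.e.}
\]
Assumptions \ref{ass:data} and \ref{ass:reg} hold, since the constraint is affine and $\nabla_u\psi=1$. Taking expectations shows that every feasible pair has $\E[X_t]\ge0$ on $[\frac12,1]$. Hence
\[
J=\tfrac12\E\int_0^1\alpha_t^2\d t+\int\E[X_t]\,\mf_0(\d t)\ge0,
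\]
and $\ha=0$ is optimal, with $\hp_t=(\frac12-t)^+$.

Let $L$ be a deterministic $C^1$ function with $L_0=0$. Using $v=\pm\d L/\d t$ in \eqref{eq:FJ}, we find
\[
\Lambda(L)=r_0\int L\,\d\mf_0.
\]
If $L=1$ on $[\frac14,1]$, complementary slackness gives $\Lambda(\one)=\Lambda(L)$, so nontriviality forces $r_0>0$. Thus the multiplier reproduces the arbitrary measure $\mf_0$. In particular, $\Lambda^s\ne0$ whenever $\mf_0$ is not absolutely continuous.

Now let $\mf_0$ be the Dirac mass at $1$, so that $c\equiv1$. After adding the inactive constraint $\phi\equiv1$, the problem satisfies the hypotheses of \cite[Theorem 3.12]{BWY}. The conclusion of that theorem reads
\[
Y_t+r_0-\eta_t+\E[\eta_t]=0,\qquad\E[Y_t]=-\int_t^1\E[\eta_s]\d s,\qquad r_0+\|\eta\|_{\Lb}=1,
\]
with $\eta\ge0$. The first two relations give $r_0=\int_t^1\E[\eta_s]\d s$ for almost every $t$. Letting $t\to1$ gives $r_0=0$, and then $\eta=0$. This contradicts the third relation.
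\end{example}

\begin{example}[Assumption \ref{ass:reg} is needed]\label{ex:two}
Consider
\[
\d X_t=\E[\alpha_t]\,\d W_t,\qquad J=\tfrac12\E\int_0^1(\alpha_t-1)^2\d t,\qquad1+X_t\ge0\quad\text{a.e.}
\]
Assumption \ref{ass:data} holds. The state is a centered Gaussian process, so a control is feasible if and only if $\E[\alpha_t]=0$ for almost every $t$. By Jensen's inequality $\ha=0$ is optimal, and $\hp\equiv1$. Conditions (i) and (ii), with Remark \ref{rem:compare}, force $\eta=0$, $\Lambda^s=0$ and $r_0=1$. But then $\Lag=-1$ for $v\equiv1$. So no multipliers satisfy (i)--(iv).

Here the constraint is uniformly inactive along the optimal pair. It is therefore not enough to impose Assumption \ref{ass:reg} along that pair only.
\end{example}

\appendix
\section{Proofs of the Auxiliary Lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:eb}]
The function $p(u):=\max_j(\ep-\psi^j(t,x,u,\rho))^+$ is $M$-Lipschitz. Let $u\in U$, and let $\bar u$ minimize $p+\frac{c_0}2|\cdot-u|$ over the closed set $U$.

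Suppose that $p(\bar u)>0$. Every index attaining the maximum at $\bar u$ then has $\psi^j<\ep\le c_0$. Take $w\in V(\bar u)$ from Assumption \ref{ass:reg}. By \eqref{eq:tent}, there are points $u_s=\bar u+sw+o(s)$ in $U$ as $s\downarrow0$. They satisfy $p(u_s)\le p(\bar u)-c_0s+o(s)$, while the second term grows by at most $c_0s/2+o(s)$. This contradicts minimality.

So $\bar u\in\Gamma(x)$, and comparison with $u$ gives $|\bar u-u|\le2p(u)/c_0$. For general $u\in\R^l$, apply this to a nearest point of $U$. The Lipschitz property follows because $p(u)\le M|x-\bar x|$ for $u\in\Gamma(\bar x)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fil}]
Let $X^0:=\widetilde X$, and let $\alpha^0$ be a progressive choice of a point of $\Gamma(X^0)$ nearest to $\widetilde\alpha$. Given $\Theta^i=(X^i,\alpha^i)$, let $X^{i+1}:=X^i-F(\Theta^i)$, and let $\alpha^{i+1}$ be a point of $\Gamma(X^{i+1})$ nearest to $\alpha^i$. Then
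\[
|\alpha^{i+1}-\alpha^i|\le K|X^{i+1}-X^i|\quad\text{a.e.}
\]
Put $d_i(t):=\E\sup_{s\le t}|X^{i+1}_s-X^i_s|^p$. The Lipschitz property of $(b,\sigma)$ and the Burkholder-Davis-Gundy inequality give $d_0(T)\le Cd^p$ and $d_{i+1}(t)\le C\int_0^td_i(s)\d s$. Hence $d_i(T)\le Cd^p(CT)^i/i!$.

The increments of $X^i$ are therefore summable in $\Ss^p$, and those of $\alpha^i$ are summable for $\|\cdot\|_{\infty,p}$, with sums at most $Cd$. The limit $\Theta$ satisfies $F(\Theta)=0$. It satisfies the inclusion because $\dist(\alpha,\Gamma(X))\le|\alpha-\alpha^i|+K|X-X^i|$ for all $i$. The proof for the frozen equation is the same.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rand}]
Let $(X,\alpha)$ be feasible on the extended space. Up to a null set, $\alpha$ is predictable for the unaugmented filtration and involves only countably many events of the enlarged initial $\sigma$-field. So $\alpha_t=\mathsf A(t,\upsilon,W_{\cdot\wedge t})$ a.e., where $\mathsf A$ is Borel and $\upsilon$ is a real random variable known at time $0$.

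Let $\vartheta$ be the variable in Assumption \ref{ass:rand}, and let $\mathsf q(\kappa,\cdot)$ be the conditional quantile function of $\upsilon$ given $\kappa$. Then $\bar\upsilon:=\mathsf q(\kappa,\vartheta)$ is $\F_0$-measurable, and $(\kappa,\bar\upsilon,W)$ has the same law as $(\kappa,\upsilon,W)$. Put $\bar\alpha_t:=\mathsf A(t,\bar\upsilon,W_{\cdot\wedge t})$, and let $\bar X$ be the corresponding state on the original space. By Picard iteration, $(\bar X,\bar\upsilon,W)$ has the same law as $(X,\upsilon,W)$. So $(\bar X,\bar\alpha)$ is feasible, and $J(X,\alpha)=J(\bar X,\bar\alpha)\ge J(\hT)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dec}]
For Borel $E\subset[0,T]$ put $\ell(E):=\sup\{\Lambda(1_Eh);\ \|h\|_{\infty,2}\le1\}$. Processes of norm at most one can be glued along disjoint sets of times. So $\ell$ is a bounded non-negative finitely additive set function that vanishes on Lebesgue null sets. Partitioning $[0,T]$ according to the values of $\|h_t\|_2$ gives
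\[
|\Lambda(h)|\le\int\|h_t\|_2\,\ell(\d t).
\]
By the Yosida-Hewitt theorem \cite[Theorems 1.22 and 1.23]{YH}, $\ell=\theta(t)\d t+\ell^s$. Here $0\le\theta\in L^1(0,T)$, $\ell^s\ge0$, and $\ell^s(E_N^c)=0$ for a decreasing sequence of sets $E_N$ whose Lebesgue measure $|E_N|$ tends to $0$.

For $h\ge0$ the numbers $\Lambda(1_{E_N}h)$ decrease. Hence $\Lambda^s(h):=\lim_N\Lambda(1_{E_N}h)$ exists for all $h$. This functional is time-singular, $\Lambda-\Lambda^s$ is positive, and
\[
|(\Lambda-\Lambda^s)(h)|\le\int_0^T\|h_t\|_2\,\theta(t)\d t,\qquad|\Lambda^s(h)|\le\int\|h_t\|_2\,\ell^s(\d t).
\]
By the first bound, $\Lambda-\Lambda^s$ is continuous for the norm of $L^2(\theta\,\d t\otimes\Pb)$. It is thus represented by a progressive element $\bar\eta\ge0$ of that space. The process $\eta:=\theta\bar\eta$ satisfies $\int_0^T\|\eta_t\|_2\d t<\infty$ by the Cauchy-Schwarz inequality. This proves \eqref{eq:dec}.

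Let $\mf\in\mathcal M^+[0,T]$ be the measure that gives continuous functions the same integrals as $\ell^s$. For $L\in\Ss^2$, the function $t\mapsto\|L_t\|_2$ is continuous, and $\|D\psi_t[L,0]\|_2\le C\|L_t\|_2$. Therefore
\[
|\Lambda^s(D\psi[L,0])|\le C\int\|L_t\|_2\,\mf(\d t)\le C\|L\|_{L^2(\mf\otimes\Pb)}.
\]
The Riesz theorem in the closure of $\Ss^2$ in $L^2(\mf\otimes\Pb)$ gives $\chi$.

Under the last hypothesis, $\ell^s(O)\le\ell(O\cap E_N)\le C|E_N|^{1/2}\to0$. So $\Lambda^s(1_O\,\cdot)=0$, and $\mf$ vanishes on the relative interior of $O$. Testing with $h=(\eta\wedge R\one)1_O$ and letting $R\to\infty$ shows that $\eta1_O\in\Lb$.
\end{proof}

\end{document}
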